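# Exact Minimax Rates for Projection Methods with a Prescribed Block Order, with Application to Least Squares Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider projecting a point onto an intersection of $q$ closed convex sets, each accessible only through its own exact projection. The accelerated block coordinate descent (ABCD) method of Sun, Toh and Yang treats least squares semidefinite programming in this way. For deterministic methods in unrestricted dimension, and for every prescribed order of the projections, we determine the minimax error exactly in terms of a block-weighted Euclidean seminorm of the initial dual error. For the primal distance, the optimal constant is the reciprocal of the length of a shortest path visiting the walls of a simplex in the given order. For the dual objective, measured against an arbitrary comparison point, it is determined by the smallest ellipsoid in a one-parameter family that contains a staircase with the given order of steps. One reflection scheme, with two choices of parameters, attains both values.

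With the projections of $k$ ABCD iterations, the dual bound $4\tau/(k+1)^2$ improves to $\tau\tan^2(\pi/(4k))$. For general convex sets no deterministic method has a smaller constant, even with an adaptive order. Among prescribed orders with one affine block, using one linear solve per iteration instead of two raises the optimal primal error by a factor of at least $\sqrt2-o(1)$. In the ordinary Euclidean norm, the plain cyclic order is asymptotically the best prescribed order, and the symmetric Gauss-Seidel order is suboptimal for every $q\ge3$.

**Keywords:** Least squares SDP, block coordinate descent, symmetric Gauss-Seidel, oracle complexity, billiards.

**AMS subject classifications.** 90C22, 90C25, 90C60, 65K05.

## 1 Introduction

Let $\mathcal X$ be a finite dimensional Euclidean space, let $g\in\mathcal X$, and let $C_1,\dots,C_q\subseteq\mathcal X$ be nonempty closed convex sets, $q\ge2$. Consider the problem

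$$
(\mathbf P)\qquad \min\Big\{\tfrac12\|x-g\|^2 \;\Big|\; x\in C_1\cap\dots\cap C_q\Big\}.
$$

With $\delta_C^*$ denoting the support function of $C$, its dual is

$$
(\mathbf D)\qquad \min_{z\in\mathcal X^q}\ F(z):=\tfrac12\Big\|g-\sum_i z_i\Big\|^2+\sum_i\delta^*_{C_i}(z_i).
$$

A point $z^*$ solves (**D**) if and only if $x^*:=g-\sum_i z_i^*$ lies in every $C_i$ and $z_i^*$ is normal to $C_i$ at $x^*$. In that case $x^*$ solves (**P**). Minimizing $F$ over the block $z_i$ costs one projection onto $C_i$.

The least squares semidefinite programming (LSSDP) problem of Sun, Toh and Yang [16] has this form, with $x=(X,s)$ and

$$
C_1=\mathcal P\times\mathcal K,\quad C_2=\{\mathcal A_EX=b_E\},\quad C_3=\{\mathcal A_IX=s\},\quad C_4=\mathcal S^n_+\times\mathbb R^{m_I}.
$$

Here $\mathcal P$ and $\mathcal K$ are simple convex sets, and a projection onto $C_2$ or $C_3$ is a linear solve. An iteration of their method ABCD-1 visits the sets in the symmetric Gauss-Seidel (sGS) order $1,2,\dots,q,\dots,2$ and then extrapolates.

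To state their bound, let $\Lambda_i$ be the orthogonal projector onto the normal space of $C_i$ if $C_i$ is affine, and the identity otherwise. Put

$$
\|z\|_{\mathcal H}^2:=\|z_2+\dots+z_q\|^2+\sum_{i=2}^{q-1}\|\Lambda_i(z_{i+1}+\dots+z_q)\|^2. \tag{1}
$$

For LSSDP this is the quadratic form $\mathcal H=\mathcal Q+\mathcal T$ of [16], written in the variables $z_i$. The first term comes from $\mathcal Q$ and the others from the sGS operator $\mathcal T$. Let $z^0$ be the starting point, $R=\|z^0-z^*\|_{\mathcal H}$ and $\tau=R^2/2$. With exact solves, [16, Theorem 3.1] gives

$$
F(z^k)-F(z^*)\le\frac{4\tau}{(k+1)^2},\qquad\text{and hence}\qquad \Big\|g-\sum_iz_i^k-x^*\Big\|\le\frac{2R}{k+1}. \tag{2}
$$

This leaves three questions. How far can (2) be improved with the same projections? Is it necessary to solve each linear system twice per iteration? Is the symmetric order the best one?

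Cyclic minimization of $F$ is Dykstra's algorithm [2], which Chambolle and Pock [5] accelerated for two sets. Splitting methods with varying step sizes also reach primal distance $O(1/k)$ [4, 7]. For proximal oracles of finite sums, Woodworth and Srebro [17] proved lower bounds that are tight up to constant or logarithmic factors. Xiao, Xiao and Sun [18] showed that the unaccelerated sGS method can be much slower than a randomized one.

Exact constants are known in fewer settings. They include linear equations [14] and smooth convex minimization [8, 9, 11]; see also [19] for projection oracles of two subspaces. Two results are closest to ours.

- OptISTA, due to Jang, Das Gupta and Ryu [10], is exactly optimal for composite minimization with gradient and proximal oracles. On the reduced problem underlying ABCD, it gives a bound asymptotic to $2\tau/k^2$.
- For two proximable terms, Chari, Jang, Ryu and Açıkmeşe [6] obtained a Douglas-Rachford-type method whose bound on the primal distance has the optimal leading constant.

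We know of no earlier exact minimax result of this kind for three or more sets in a general order.

In this paper we solve the minimax problem for every number of sets, every prescribed order and every finite number of projections (Theorems 3.3 and 3.4). The three questions then have the following answers.

1. With the projections of $k$ ABCD iterations, the optimal versions of the two bounds in (2) are
$$\tau\tan^2\frac{\pi}{4k}\qquad\text{and}\qquad\frac R{2k}.$$
The first is asymptotically $64/\pi^2\approx6.48$ times smaller than the ABCD bound and $32/\pi^2\approx3.24$ times smaller than the OptISTA bound. Both are optimal even among adaptive orders, and both hold when the middle sets are not affine (Theorem 4.1).
2. With one affine block and a prescribed order, both solves are needed. With one solve per iteration, the worst-case primal error is at least $R/(\sqrt2k+3)$ (Theorem 5.1).
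3. Suppose instead that $\sum_i\|z_i^0-z_i^*\|^2\le R^2$, and fix $q$. The best primal and dual errors over all prescribed orders of $N$ projections are asymptotic to
$$\sqrt{\frac{q(q^2-1)}{12}}\,\frac RN\qquad\text{and}\qquad\frac{\pi^2q(q^2-1)}{96}\,\frac{R^2}{N^2}.$$
The cyclic order attains them. The optimal primal error for the sGS order is larger when $q\ge3$, by a factor that tends to $\sqrt3$ as $q$ grows (Theorem 5.2).

The improvement over OptISTA is consistent with the lower bound in [10], which ranges over all smooth convex functions. Here the gradient of the smooth part is a projection, so one call certifies a whole ray of normal vectors.

Our lower bounds concern deterministic methods that see the sets only through projections, in sufficiently high dimension. They do not cover randomized methods, or Newton steps that read the problem data. Remark 1 realizes the primal lower bounds with the actual semidefinite cone for linear span methods. We do not claim such a realization for the dual lower bounds.

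Section 2 introduces the model and two geometric quantities attached to an order. Section 3 presents the method and proves its optimality. Section 4 specializes it to the ABCD cycle, Section 5 compares different orders, and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the norm of $\mathbb R^m$, $e_i$ for its coordinate vectors and $\mathbf 1$ for the vector of ones. The components of $U\in\mathcal X^m$ are $U[j]$. For $d\in\mathbb R^m$ and $x\in\mathcal X$, put $d\otimes x=(d_jx)_j$ and $d^TU=\sum_jd_jU[j]$. The projection onto $C$ is $\Pi_C$.

## 2 Preliminaries

### 2.1 The oracle model

Fix a set $J\subseteq\{1,\dots,q\}$ of indices for which $C_i$ is promised to be affine. Fix also a matrix $B\in\mathbb R^{r\times q}$ with columns $b_1,\dots,b_q$, and measure dual errors by the seminorm

$$\|z\|_B:=\Big\|\sum_jb_j\otimes z_j\Big\|.$$

The choice $B=I$ gives the ordinary norm. The choice $B=B_{\rm sGS}$, with $b_j=e_1+\dots+e_{j-1}\in\mathbb R^{q-1}$, gives (1) with every $\Lambda_i$ replaced by the identity. In particular, $\|z\|_{\mathcal H}\le\|z\|_{B_{\rm sGS}}$.

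A *method* is a deterministic procedure that receives $\mathcal X$, $g$ and an arbitrary $z^0\in\mathcal X^q$. In each call it chooses an index $i$ and a point $y$, and obtains $\Pi_{C_i}(y)$. The number of calls is bounded independently of the instance, and all other computation is free. The output is a point $\hat x\in\mathcal X$ or $\hat z\in\mathcal X^q$.

A *schedule* is a word $w=(i_1,\dots,i_N)$ in which every index occurs. Let $I_i=\{t\mid i_t=i\}$. A method *follows* $w$ if its calls can always be divided into $N$ consecutive, possibly empty, groups such that group $t$ calls only $C_{i_t}$. Our upper bounds use at most one call per group.

### 2.2 Shortest paths

Define the *walls*

$$W_i=\{p\in\mathbb R^q\mid\langle\mathbf 1,p\rangle=1,\ p_i\le0\},$$

with $p_i=0$ in place of $p_i\le0$ when $i\in J$. A *path* for $w$ is a sequence $P_0=0$, $P_t=Bp_t$, with $p_t\in W_{i_t}$ for $1\le t\le N$. Let

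$$\ell(w):=\min\sum_{t=1}^N|P_t-P_{t-1}|,$$

where the minimum is over all paths. It is attained because the sets $BW_i$ are closed. A shortest path obeys the following form of the billiard reflection law.

**Proposition 2.1.** *For a shortest path there are vectors $n_1,\dots,n_N$ in the unit ball of $\mathbb R^r$ and scalars $\alpha_t,\beta_t$ such that, with $n_{N+1}=0$,*

$$
P_t-P_{t-1}=|P_t-P_{t-1}|\,n_t,\qquad B^T(n_t-n_{t+1})=\alpha_t\mathbf 1-\beta_te_{i_t},\qquad\beta_tp_{t,i_t}=0, \tag{3}
$$

*and $\beta_t\ge0$ whenever $i_t\notin J$.*

*Proof.* These are the optimality conditions for a finite convex function on a polyhedron, with $n_t$ a subgradient of $|\cdot|$ at $P_t-P_{t-1}$. ∎

### 2.3 Staircases

A *staircase* for $w$ is a sequence $a_0,\dots,a_N\in\mathbb R^q$ with

$$a_0=\mathbf 1,\qquad a_N=0,\qquad a_{t-1}-a_t=\mu_te_{i_t},$$

where $\mu_t\ge0$ whenever $i_t\notin J$. For $\gamma\ge0$, define the ellipsoid

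$$
\mathcal E_\gamma=\{c\mathbf 1+\sqrt\gamma B^T\eta\mid c^2+|\eta|^2\le1\}=\{a\mid aa^T\preceq\mathbf 1\mathbf 1^T+\gamma B^TB\}.
$$

Let $\gamma(w)$ be the least $\gamma$ for which $\mathcal E_\gamma$ contains a staircase, or $\infty$ if there is none. It is the value of a semidefinite program whose size does not depend on $\dim\mathcal X$.

Put $\hat b_j=(1,\sqrt\gamma\,b_j,0)\in\mathbb R^{r+2}$. By completing $(c,\eta)$ to a unit vector, we can write any staircase in $\mathcal E_\gamma$ as

$$
a_{t,j}=\langle\xi_t,\hat b_j\rangle,\qquad|\xi_t|=1,\qquad\xi_0=(1,0,0),\qquad\xi_N=(0,0,1). \tag{4}
$$

**Proposition 2.2.** *Suppose that $\mathcal E_\gamma$ contains a staircase for $w$. For any path, the vectors $X_t=(1,\sqrt\gamma P_t,0)$ satisfy*

$$\sum_{t=1}^N\angle(X_{t-1},X_t)\ge\frac\pi2.$$

*In particular, $\gamma(w)\ge\pi^2/(4\ell(w)^2)$.*

*Proof.* For $t\ge1$ we have $X_t=\sum_jp_{t,j}\hat b_j$, so $\langle\xi_t-\xi_{t-1},X_t\rangle=-\mu_tp_{t,i_t}\ge0$. Therefore

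$$\angle(\xi_t,X_t)\le\angle(\xi_{t-1},X_t)\le\angle(\xi_{t-1},X_{t-1})+\angle(X_{t-1},X_t).$$

The angle $\angle(\xi_t,X_t)$ equals $0$ at $t=0$ and $\pi/2$ at $t=N$, which proves the first claim. Radial projection onto the unit sphere is nonexpansive outside the unit ball. Hence $\angle(X_{t-1},X_t)\le\sqrt\gamma\,|P_t-P_{t-1}|$, which proves the second. ∎

### 2.4 A resisting oracle

The next statement adapts the standard rotation argument [3, 14, 17]. Let $H=H_0\oplus\dots\oplus H_N$ be an orthogonal sum of Euclidean spaces. Let $O_t$ be the orthogonal projector onto $H_0\oplus\dots\oplus H_{t-1}$, so that $O_{N+1}$ is the identity.

Given an instance in $H$ and a linear isometry $\Phi:H\to\mathcal X$, the *embedded instance* has data $\Phi g$, $\Phi z_i^0$ and $\{x\mid\Phi^*x\in C_i\}$. Its dual objective equals $F(z)$ at $(\Phi z_i)_i$ and is infinite at all points not of this form.

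**Proposition 2.3.** *Suppose that $g,z_i^0\in H_0$ and that $O_tC_{i_t}\subseteq C_{i_t}$ for $1\le t\le N$. For every method that follows $w$, there is an embedded instance on which all output vectors are orthogonal to $\Phi H_N$.*

*Proof.* If $y\in H$ satisfies $O_ty=y$, then $O_t\Pi_{C_{i_t}}(y)$ is a point of $C_{i_t}$ at least as close to $y$ as $\Pi_{C_{i_t}}(y)$. Hence $\Pi_{C_{i_t}}$ preserves the range of $O_t$.

Take $\dim\mathcal X$ at least $\dim H+q$ plus the bound on the number of calls. Fix $\Phi$ on $H_0$ and run the method. Assign each call to the first position of $w$ that has the requested index and does not precede the position of the previous call.

When a call receives position $t$, extend $\Phi$ isometrically to all $H_s$ with $s<t$. Choose the new ranges orthogonal to every query made so far. Later extensions obey the same rule, so the current query $y$ will satisfy $O_t\Phi^*y=\Phi^*y$. The correct answer

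$$y+\Phi\big(\Pi_{C_{i_t}}(\Phi^*y)-\Phi^*y\big)$$

therefore depends only on the part of $\Phi$ already chosen. Every partial run is consistent with an embedded instance, so a position is always available.

When the method stops, $\Phi$ is still undefined on $H_N$. Complete it with ranges orthogonal to all queries and outputs. ∎

## 3 A reflection method and its optimality

To describe the method, we translate the sets so that $g=0$. This changes $F$ only by a constant.

> **Algorithm 1.** Input $d_1,\dots,d_N\in\mathbb R^m$ and $U_0\in\mathcal X^m$. For $t=1,\dots,N$, if $d_t=0$, set $U_t=U_{t-1}$ and $\zeta_t=0$. Otherwise perform the following steps.
>
> **Step 1.** Compute $y_t=-2\,d_t^TU_{t-1}/|d_t|^2$ and $x_t=\Pi_{C_{i_t}}(y_t)$.
>
> **Step 2.** Set $U_t=U_{t-1}+d_t\otimes x_t$ and $\zeta_t=\frac12|d_t|^2(y_t-x_t)$.
>
> Output $x_N$, or $\hat z$ with $\hat z_i=\sum_{t\in I_i}\zeta_t$.

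Up to scaling and sign, each step applies the Peaceman-Rachford reflection $2\Pi_C-I$ [12] to the component of the state along $d_t$. Stationary splittings with a state in a product space are studied in [13]. What matters here is the choice of the vectors $d_t$.

The first analysis takes them to be the displacements of successive mirror images of the origin.

**Proposition 3.1.** *Regard the $b_j$ as vectors of $\mathbb R^m$, $m\ge r$. Let $c_0=0$ and $c_t=c_{t-1}+d_t$. Suppose that*

$$
|c_t-b_j|^2-|c_{t-1}-b_j|^2=\begin{cases}\lambda_t,&j=i_t,\\0,&j\ne i_t,\end{cases} \tag{5}
$$

*where $\lambda_t\ge0$ whenever $i_t\notin J$. Then for every solution $z^*$ of* (**D**) *and every $t$ with $d_t\ne0$,*

$$\|x_t-x^*\|\le\frac2{|d_t|}\Big\|U_0-\sum_jb_j\otimes z_j^*\Big\|.$$

*Proof.* Put $U_t^*=\sum_j(b_j-c_t)\otimes z_j^*$ and $E_t=U_t-U_t^*$. Since $x^*=-\sum_jz_j^*$, we have $U_t^*=U_{t-1}^*+d_t\otimes x^*$.

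The left side of (5) equals $|d_t|^2-2\langle d_t,b_j-c_{t-1}\rangle$. For $d_t\ne0$ it follows that

$$y_t^*:=-\frac{2\,d_t^TU_{t-1}^*}{|d_t|^2}=x^*+\frac{\lambda_t}{|d_t|^2}z_{i_t}^*,$$

and so $\Pi_{C_{i_t}}(y_t^*)=x^*$. By firm nonexpansiveness,

$$
\|E_t\|^2-\|E_{t-1}\|^2=|d_t|^2\big(\|x_t-x^*\|^2-\langle y_t-y_t^*,x_t-x^*\rangle\big)\le0.
$$

Finally, $\|x_t-x^*\|\le\|y_t-y_t^*\|\le2\|E_{t-1}\|/|d_t|\le2\|E_0\|/|d_t|$. ∎

The second analysis places the images on a sphere.

**Proposition 3.2.** *Let a staircase be represented as in* (4). *Take $d_t=\xi_t-\xi_{t-1}$ and $U_0=(0,V,0)$ with $V\in\mathcal X^r$. Then for every $z\in\operatorname{dom}F$,*

$$F(\hat z)-F(z)\le\tfrac12\Big\|V-\sqrt\gamma\sum_jb_j\otimes z_j\Big\|^2.$$

*Proof.* The $\xi_t$ are unit vectors, so $\langle\xi_t,d_t\rangle=|d_t|^2/2$. The steps of the algorithm then give

$$
\xi_t^TU_t-\xi_{t-1}^TU_{t-1}=-\zeta_t,\qquad\tfrac12\|U_{t-1}\|^2-\tfrac12\|U_t\|^2=\langle x_t,\zeta_t\rangle=\delta^*_{C_{i_t}}(\zeta_t).
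$$

Skipped steps contribute zero. Let $U'$ be $U_N$ with its last component set to zero. Summing these identities and using the subadditivity of support functions, we get

$$
F(\hat z)\le\tfrac12\|\xi_N^TU_N\|^2+\tfrac12\|V\|^2-\tfrac12\|U_N\|^2=\tfrac12\|V\|^2-\tfrac12\|U'\|^2.
$$

Now put $Y=\sqrt\gamma\sum_jb_j\otimes z_j$ and $Z=\sum_j\hat b_j\otimes z_j=(\sum_jz_j,\,Y,\,0)$. The weights $\mu_t$, $t\in I_i$, sum to one, and they are nonnegative unless $i\in J$. Hence $\sum_{t\in I_i}\mu_tx_t\in C_i$, and

$$
\sum_i\delta^*_{C_i}(z_i)\ge\sum_t\mu_t\langle x_t,z_{i_t}\rangle=\langle U_0-U_N,Z\rangle\ge\langle V,Y\rangle-\tfrac12\|U'\|^2-\tfrac12\|Z\|^2.
$$

Thus $F(z)\ge\langle V,Y\rangle-\frac12\|U'\|^2-\frac12\|Y\|^2$. Subtracting the two estimates proves the claim. ∎

We can now state the two main results.

**Theorem 3.3 (primal distance).** *Fix $J$, $B$ and a schedule $w$.*

**(i)** *If $\ell(w)>0$, Algorithm 1 has parameters for which, on every instance and for every solution $z^*$ of* (**D**),

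$$\|x_N-x^*\|\le\|z^0-z^*\|_B/\ell(w).$$

**(ii)** *Let $R>0$ and $L>\ell(w)$. For every method that follows $w$, there is a polyhedral instance with a dual solution $z^*$ such that $\|z^0-z^*\|_B\le R$ and $\|\hat x-x^*\|\ge R/L$.*

*Proof.* **Part (i).** Take a shortest path and the vectors in (3). Let $\rho_t$ be the length of the path up to $P_t$. Append the coordinate $\sqrt{1-|n_t|^2}$ to $n_t$ for $t\le N$, and append a zero to every $b_j$ and $P_t$. Then redefine $n_{N+1}=-n_N$. All $n_t$ are now unit vectors, and $P_t-P_{t-1}=(\rho_t-\rho_{t-1})n_t$ still holds.

Put $c_t=P_t-\rho_tn_{t+1}$. Then $c_0=0$ and $c_{t-1}=P_t-\rho_tn_t$, so

$$|c_t-b_j|^2-|c_{t-1}-b_j|^2=2\rho_t\langle n_t-n_{t+1},P_t-b_j\rangle.$$

By (3), condition (5) holds with $\lambda_t=2\rho_t\beta_t$ for $t<N$ and $\lambda_N=4\rho_N\beta_N$. Moreover, $|d_N|=2\ell(w)$. Apply Proposition 3.1 with $U_0=\sum_jb_j\otimes z_j^0$.

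**Part (ii).** Take any path of length less than $L$. Choose $0=\rho_0<\dots<\rho_N=L$ with $\rho_t-\rho_{t-1}\ge|P_t-P_{t-1}|$. For $1\le t\le N$, put $\phi_t=1/\rho_t$ and $\kappa_t=\phi_tp_t$, and let $\phi_{N+1}=0$ and $\kappa_{N+1}=0$.

Take $H_0=\{0\}$, $H_1=\dots=H_N=\mathbb R$, $g=0$ and $z^0=0$. Define $x^*,v_1,\dots,v_q\in\mathbb R^N$ by

$$x_s^*=\sqrt{\phi_s-\phi_{s+1}},\qquad(v_i)_s=\frac{\kappa_{s,i}-\kappa_{s+1,i}}{x_s^*}.$$

Then $\sum_iv_i=x^*$ and

$$\langle O_tv_i,x^*\rangle=\kappa_{1,i}-\kappa_{t,i}. \tag{6}$$

Let

$$C_i=\{x\mid\langle O_tv_i,x\rangle\ge\kappa_{1,i}\ \text{ for all }t\in I_i\cup\{N+1\}\},$$

with equalities in place of inequalities if $i\in J$. By (6) and the definition of the walls, $x^*\in C_i$, and the constraint with $t=N+1$ is active. Hence $z_i^*=-v_i$ solves (**D**). Since $O_tO_{t'}=O_{\min\{t,t'\}}$, we also have $O_tC_i\subseteq C_i$ for $t\in I_i$.

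To compute $\|z^*\|_B$, use the identity

$$
\frac{|\phi P-\phi'P'|^2}{\phi-\phi'}=\phi|P|^2-\phi'|P'|^2+\frac{\phi\phi'}{\phi-\phi'}|P-P'|^2.
$$

It makes the sum telescope:

$$
\|z^*\|_B^2=\sum_{s=1}^N\frac{|B(\kappa_s-\kappa_{s+1})|^2}{\phi_s-\phi_{s+1}}=\sum_{t=1}^N\frac{|P_t-P_{t-1}|^2}{\rho_t-\rho_{t-1}}\le L.
$$

The last coordinate of $x^*$ is $L^{-1/2}$. After the instance is scaled by $R/\sqrt L$, we have $\|z^*\|_B\le R$, and that coordinate equals $R/L$. Proposition 2.3 completes the proof. ∎

**Theorem 3.4 (dual objective).** *Fix $J$, $B$ and a schedule $w$.*

**(i)** *If $\gamma(w)<\infty$, Algorithm 1 has parameters for which, on every instance,*

$$F(\hat z)-F(z)\le\tfrac12\gamma(w)\|z^0-z\|_B^2\qquad\text{for all }z\in\operatorname{dom}F.$$

**(ii)** *Let $0\le\gamma<\gamma(w)$. For every method that follows $w$, there are an instance whose sets are polyhedral cones and a point $z\in\operatorname{dom}F$ such that*

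$$F(\hat z)-F(z)>\tfrac12\gamma\|z^0-z\|_B^2.$$

**(iii)** *If $J=\emptyset$ and $B^TB$ is diagonal, the point $z$ in* (ii) *can be taken to be a solution of* (**D**).

*Proof.* **Part (i)** is Proposition 3.2 with $\gamma=\gamma(w)$ and $V=\sqrt\gamma\sum_jb_j\otimes z_j^0$.

**Part (ii).** Put $E=\mathbf 1\mathbf 1^T+\gamma B^TB$. The function $\max_{1\le s\le N}\lambda_{\max}(a_sa_s^T-E)$ is positive on every staircase. It is continuous and coercive, so its minimum over the closed convex set of staircases is positive.

This function is the maximum of $\sum_s\langle a_sa_s^T-E,V_s\rangle$ over the compact convex set where $V_s\succeq0$ and $\sum_s\operatorname{tr}V_s=1$. The expression is convex in the staircase and linear in the $V_s$, so the minimum and maximum can be exchanged [15]. We obtain $V_s\succeq0$ and $\epsilon>0$ with

$$
\sum_{s=1}^Na_s^TV_sa_s\ge\sum_{s=1}^N\langle E,V_s\rangle+2\epsilon\qquad\text{for every staircase}. \tag{7}
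$$

Since $a_N=0$, we may add a small multiple of the identity to $V_N$ and decrease $\epsilon$. Thus we assume $V_N\succ0$.

Take $H_0=\dots=H_N=\mathbb R^q$, and let $f_1,\dots,f_q$ be an orthonormal basis of $H_0$. Choose $v_1,\dots,v_q\in H_1\oplus\dots\oplus H_N$ whose components in $H_s$ have Gram matrix $V_s$. For a large number $M$, define the cones

$$
K_i=\Big\{\sum_{t\in I_i\cup\{N+1\}}\mu_t(Mf_i+O_tv_i)\ \Big|\ \mu_t\ge0\text{ unless }i\in J\Big\}.
$$

Let $C_i$ be the polar cone of $K_i$, and put $z_i^0=Mf_i$ and $g=\sum_iz_i^0$. Then $\delta^*_{C_i}$ is the indicator function of $K_i$. For $t\in I_i$, the self-adjoint map $O_t$ preserves $K_i$, and hence it preserves $C_i$.

The comparison point $z_i=Mf_i+v_i$ satisfies

$$2F(z)+\gamma\|z^0-z\|_B^2=\sum_s\langle E,V_s\rangle. \tag{8}$$

Now let $\hat z\in\operatorname{dom}F$ have all its blocks orthogonal to $H_N$. Each $v_i$ has a nonzero component in $H_N$, so the weight of $t=N+1$ in $\hat z_i$ vanishes. Form $a_s=\sum_{t>s}\mu_te_{i_t}$ from the remaining weights. Then

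$$2F(\hat z)=M^2|\mathbf 1-a_0|^2+\sum_{s=1}^Na_s^TV_sa_s.$$

Let $h(a_0)$ be the infimum of the last sum over all admissible weights with the given $a_0$. The function $h$ is convex and nonnegative. It is finite near $\mathbf 1$ because every index occurs in $w$, and so it is continuous at $\mathbf 1$. Consequently,

$$\inf_{a_0}\{M^2|\mathbf 1-a_0|^2+h(a_0)\}\to h(\mathbf 1)\qquad\text{as }M\to\infty.$$

By (7) and (8), for all sufficiently large $M$, every such $\hat z$ satisfies

$$2F(\hat z)\ge2F(z)+\gamma\|z^0-z\|_B^2+\epsilon. \tag{9}$$

Proposition 2.3 now proves (ii).

**Part (iii).** The instance just constructed has a dual solution $z^*$, because $\sum_iK_i$ is closed. Let $m_i$ be the total weight in a representation of $z_i^*\in K_i$. The value $F(z)$ does not depend on $M$, so $F(z^*)\le F(z)$ gives $m_i=1+O(1/M)$. For $s\ge1$, the component of $z_i^*$ in $H_s$ is that of $v_i$ multiplied by a number in $[0,m_i]$.

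Optimality with respect to scaling $z_i^*$ gives $\langle g-\sum_jz_j^*,z_i^*\rangle=0$. Hence $M^2m_i(1-m_i)=O(1)$, and so

$$\|z_i^*-z_i^0\|\le\|v_i\|+O(1/M).$$

As $B^TB$ is diagonal, $\|z^0-z^*\|_B^2\le\|z^0-z\|_B^2+O(1/M)$. For large $M$, inequality (9) therefore holds with $z^*$ in place of $z$ and $\epsilon/2$ in place of $\epsilon$. ∎

*Remark 1.* Call a method a *linear span method* if, when $z^0=0$, its queries and primal output lie in the affine hull of $g$ and the previous answers. For these methods, the instance of Theorem 3.3(ii) needs no rotation, since all answers stay in the range of $O_N$.

Suppose in addition that $p_{t,q}=0$ for $t\in I_q$, as holds for the paths used in the lower bounds of Sections 4 and 5.1. Then $C_q$ can be replaced by the semidefinite cone, as follows.

Cut $\{1,\dots,N\}$ into intervals immediately before each $t\in I_q$, where the first interval may be empty. In the coordinate space of each interval, choose an orthonormal basis that contains the normalized restriction of $v_q$ if this restriction is nonzero. Put $l_f=\langle f,x^*\rangle$ for these distinguished basis vectors $f$, and $l_f=\min\{0,\langle f,x^*\rangle\}$ for the others. Replace $C_q$ by $\{x\mid\langle f,x\rangle\ge l_f\text{ for all }f\}$.

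This set contains $x^*$ and has the normal $-v_q$ there. By (6), $l_f\le0$ outside the first interval, so the set is invariant under $O_t$ for $t\in I_q$. The affine isometry $x\mapsto\operatorname{Diag}(\langle f,x\rangle-l_f)_f$ maps it onto the diagonal matrices in $\mathcal S_+^N$. Impose the other sets on the diagonal entries only. All projections then preserve diagonal matrices, and the lower bound holds for the resulting LSSDP.

## 4 Two variants of the reflection method for the ABCD cycle

Consider $k$ sweeps in the order $1,2,\dots,q,\dots,2$, stopped at the $k$th call to $C_q$. These calls are among those of $k$ ABCD iterations. We continue to assume $g=0$.

> **Algorithm 2 (primal variant).** The state has components $1,\dots,q-1$, with $U_0[i]=z_{i+1}^0+\dots+z_q^0$. In sweep $j=1,2,\dots$, run Algorithm 1 with
> $$d=\begin{cases}(4j-2)\,e_1&\text{at }C_1,\\ 2j\,(e_i-e_{i-1})&\text{at }C_i,\ 1<i<q,\\ -4j\,e_{q-1}&\text{at }C_q.\end{cases}$$
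> Let $x^j$ be the projection onto $C_q$ computed in sweep $j$.

> **Algorithm 3 (dual variant).** Fix $k$ and put $\theta=\pi/(4k)$. The state has components $0,\dots,q$, with $U_0[0]=U_0[q]=0$ and $U_0[i]=\tan\theta\,(z_{i+1}^0+\dots+z_q^0)$ otherwise. In sweep $j=1,\dots,k$, run Algorithm 1 with
> $$d=\begin{cases}2\sin((2j-1)\theta)\,(\cos\theta\,e_1-\sin\theta\,e_0)&\text{at }C_1,\\ \sin(2j\theta)\,(e_i-e_{i-1})&\text{at }C_i,\ 1<i<q,\\ -2\sin(2j\theta)\,e_{q-1}&\text{at }C_q,\ j<k,\\ e_q-e_{q-1}&\text{at }C_q,\ j=k.\end{cases}$$
> Output $\hat z$.

**Theorem 4.1.** *Let $C_1,\dots,C_q$ be nonempty closed convex sets, let $z^*$ solve* (**D**), *and put $R=\|z^0-z^*\|_{\mathcal H}$ and $\tau=R^2/2$.*

**(i)** *Algorithm 2 satisfies $\|x^k-x^*\|\le R/(2k)$ for every $k\ge1$.*

**(ii)** *Algorithm 3 satisfies $F(\hat z)-F(z^*)\le\tau\tan^2(\pi/(4k))$.*

**(iii)** *No method that calls $C_1$ and $C_q$ at most $2k$ times in total can guarantee either bound with a smaller constant. This holds even if the order is adaptive, the middle sets are affine, and calls to the middle sets are not counted.*

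*Proof.* Take $B=B_{\rm sGS}$. For $1<i<q$, the product $\langle e_i-e_{i-1},b_l\rangle$ equals $-1$ if $l=i$ and $0$ otherwise. Similarly, $\langle e_{q-1},b_l\rangle$ equals $1$ if $l=q$ and $0$ otherwise.

*Algorithm 2.* In sweep $j$, the call to $C_1$ moves $c_t$ from $-(2j-2)e_1$ to $2je_1$. This increases the distance to $b_1=0$. It preserves the distances to the other $b_l$, whose first coordinate is $1$. The remaining calls move $c_t$ through

$$2je_2,\ \dots,\ 2je_{q-1},\ -2je_{q-1},\ \dots,\ -2je_1.$$

These moves preserve $|c_t|$, so (5) follows from the products above, with $\lambda_t>0$. Since $|d|=4k$ at the $k$th call to $C_q$, Proposition 3.1 gives (i) with $\|\cdot\|_B$ in place of $\|\cdot\|_{\mathcal H}$.

*Algorithm 3.* Put $\gamma=\tan^2\theta$, $\xi_0=e_0$ and $\xi_t=\xi_{t-1}+d_t$. Except after the final call, the vectors $\xi_t$ in sweep $j$ have the form $\cos(2j\theta)e_0\pm\sin(2j\theta)e_i$. The final vector is $e_q$. For each call, $\langle d_t,\hat b_l\rangle$ is negative when $l=i_t$ and zero otherwise. Thus (4) defines a staircase, and Proposition 3.2 gives (ii) with $\|\cdot\|_B$ in place of $\|\cdot\|_{\mathcal H}$.

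*Passing to $\|\cdot\|_{\mathcal H}$.* Let $C_i$ be affine, $1<i<q$, and let $u$ be parallel to $C_i$. Then $\Pi_{C_i}(y+u)=\Pi_{C_i}(y)+u$. If $u$ is added to one of $U[i-1]$ and $U[i]$ before a call to $C_i$, that call transfers the perturbation to the other component and leaves $\zeta_t$ unchanged.

Now add $u$ to $U_0[i]$. The perturbation lies in component $i$ while sets of smaller index are called, and in component $i-1$ while sets of larger index are called. None of those calls reads it. Hence the outputs $x^k$ and $\hat z$ do not change.

In Propositions 3.1 and 3.2 we may therefore replace $U_0[i]$ by $U_0[i]+u$, successively for each affine middle set. Choosing $u$ to cancel the parallel part of the initial error yields exactly (1). This proves (i) and (ii).

*The lower bound.* Let all middle sets equal $\mathcal X$, with zero starting blocks. Calls to them give no information, and $R=\|z_q^0-z_q^*\|$. We are left with two sets and $B=(0\ \ 1)$.

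Any method with at most $2k$ calls to these two sets follows the schedule $w=(2,1,2,\dots,1,2)$ of length $2k+1$. The path $P_1=0$, $P_2=1$, $P_3=0,\dots$ has length $2k$, so $\ell(w)\le2k$. For the same path, Proposition 2.2 gives $2k\arctan\sqrt{\gamma(w)}\ge\pi/2$. Theorems 3.3(ii) and 3.4(iii) now prove (iii). ∎

*Remark 2.* (a) The dual hard instance uses a nonzero starting point, as [16] allows. Since the schedule begins with the last set and $O_1v_i=0$, the starting block of that set lies in the domain of its support function, as [16] requires.

(b) Algorithm 2 tolerates inexact projections. An error of norm $\epsilon_t$ in $x_t$ increases $\|E_t\|$ in Proposition 3.1 by at most $|d_t|\epsilon_t$, and $|d_t|\le4j$ in sweep $j$. The $O(1/k)$ rate thus persists if the errors in sweep $j$, multiplied by $j$, are summable. This is the same kind of condition as in [16].

## 5 Comparison with other block orders

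### 5.1 The second linear solve

Take $q=3$, $J=\{2\}$ and $B=B_{\rm sGS}$. This corresponds to LSSDP with all linear constraints in one block. For integers $k,m\ge1$, put

$$\psi(k,m)=\min\big\{\sqrt2\,m,\ \ (2-\sqrt2)m+2(\sqrt2-1)k,\ \ 2k\big\}.$$

**Theorem 5.1.** *Consider the schedules in which each of the indices $1$ and $3$ occurs at most $k$ times and the index $2$ occurs at most $m$ times. All of them satisfy $\ell(w)<\psi(k,m)+3$, and one of them satisfies $\ell(w)\ge\psi(k,m)$.*

*Consequently, for every $R>0$, a method following such a schedule has primal error at least $R/(\psi(k,m)+3)$ on some instance with $\|z^0-z^*\|_{\mathcal H}\le R$.*

*Proof.* In the coordinates $(s_1,s_2)=Bp$, the three walls are $\{s_1\ge1\}$, $\{s_1=s_2\}$ and $\{s_2\le0\}$.

For the upper bound on $\ell(w)$, first go to $o=(\frac12,\frac12)$, and serve every index $2$ there. Serve each maximal run of indices in $\{1,3\}$ by a round trip from $o$:

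- A run containing only one of these indices uses $(1,\frac12)$ or $(\frac12,0)$, at cost $1$.
- A run containing both uses $(1,0)$, at cost $\sqrt2$.

If there are $\nu_1$ and $\nu_2$ runs of the two kinds, then $\nu_1+\nu_2\le m+1$ and $\nu_1+2\nu_2\le2k$. The total cost of the runs is

$$\nu_1+\sqrt2\nu_2=(2-\sqrt2)(\nu_1+\nu_2)+(\sqrt2-1)(\nu_1+2\nu_2).$$

It is also at most $\sqrt2(\nu_1+\nu_2)$ and at most $\nu_1+2\nu_2$. Thus $\ell(w)\le1/\sqrt2+\psi(k,m+1)<\psi(k,m)+3$.

For the lower bound, take $w=(1,2,3,2)^a(1,3,2)^b$. Reaching wall $1$ from the origin costs at least $1$. A passage between walls $1$ and $3$ through a point $(u,u)$ costs at least $(1-u)+u=1$. Hence the first part of $w$ costs at least $2a$.

During a passage from $(u,u)$ through walls $1$ and $3$ to $(u',u')$, the two coordinates have total variations at least $2-u-u'$ and $u+u'$. Such a passage therefore has length at least $\sqrt2$. The origin also lies on wall $2$, so $\ell(w)\ge2a+\sqrt2b$ in all cases. Choose $(a,b)=(0,m)$, $(m-k,\,2k-m)$ or $(k,0)$ according as $m\le k$, $k\le m\le2k$ or $m\ge2k$.

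The last assertion follows from Theorem 3.3(ii) and $\|\cdot\|_{\mathcal H}\le\|\cdot\|_B$. ∎

Note that $\psi(k,k)=\sqrt2k$, and that $\psi(k,m)$ reaches $2k$ only at $m=2k$. Thus a prescribed schedule that omits a fixed fraction of ABCD's linear solves cannot attain the leading constant in Theorem 4.1(i).

### 5.2 The cyclic order

Now take $B=I$ and $J=\emptyset$, and put

$$\sigma=\sqrt{\frac{12}{q(q^2-1)}},\qquad\sigma'=\sqrt{\frac q{\lfloor q^2/4\rfloor}}.$$

**Theorem 5.2.** *Fix $q\ge2$.*

**(i)** *Every schedule of length $N$ satisfies*

$$\ell(w)\le\sigma N+1,\qquad\gamma(w)\ge\frac{\pi^2}{4(\sigma N+1)^2}.$$

**(ii)** *The cyclic schedule $(1,\dots,q,1,\dots,q,\dots)$ of length $N$ satisfies*

$$\ell(w)\ge\sigma N-1,\qquad\gamma(w)\le\big(1+O(1/N)\big)\frac{\pi^2}{4\sigma^2N^2}\quad\text{as }N\to\infty.$$

**(iii)** *The sGS schedule of length $N=h(q-1)+1$, $h\ge1$, satisfies $h\sigma'\le\ell(w)\le h\sigma'+1$.*

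*Proof.* **Part (i).** By (3) and summation by parts, $\ell(w)=\sum_t\alpha_t$. Summing the second equation of (3) over $t$ and over the coordinates gives

$$\ell(w)=\frac{\langle\mathbf 1,n_1\rangle}q+\sum_tu_t,\qquad u_t:=\frac{\beta_t}q\ge0.$$

Let $\eta_t$ be the projection of $n_t$ onto $\mathbf 1^\perp$. Then $|\eta_t|\le1$ and $\eta_{t+1}-\eta_t=\beta_t(e_{i_t}-\mathbf 1/q)$. By the parallelogram law, the midpoint $\bar\eta$ of $\eta_t$ and $\eta_{t+1}$ satisfies $|\bar\eta|^2\le1-\beta_t^2(q-1)/(4q)$.

Consider the potential $\Psi(\eta)=\sum_j\eta_j^3$. Expanding it about $\bar\eta$, we get

$$
\begin{aligned}
\Psi(\eta_{t+1})-\Psi(\eta_t)&=3\beta_t\Big(\bar\eta_{i_t}^2-\frac{|\bar\eta|^2}q\Big)+\frac{(q-1)(q-2)}{4q^2}\beta_t^3\\
&\ge-\frac{3\beta_t}q+\frac{q^2-1}{4q^2}\beta_t^3=3\Big(\frac{u_t^3}{\sigma^2}-u_t\Big)\ge6(u_t-\sigma).
\end{aligned}
$$

The last step is the tangent inequality at $u_t=\sigma$. The left sides sum to $-\Psi(\eta_1)\le1$. Hence $\ell(w)\le q^{-1/2}+\sigma N+1/6\le\sigma N+1$. The bound on $\gamma(w)$ follows from Proposition 2.2.

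**Part (ii).** On the hyperplane $\langle\mathbf 1,p\rangle=1$, projection onto the standard simplex has the form $p\mapsto(p-\vartheta\mathbf 1)_+$ with $\vartheta\ge0$. It preserves each wall. It is nonexpansive and fixes $\mathbf 1/q$, so it increases neither $|p_1|$ nor the other segment lengths. We may therefore assume that all $p_t$, $t\ge1$, lie in the simplex.

Extend the cyclic schedule periodically. Let $r_{t,j}\in\{0,\dots,q-1\}$ be the waiting time from position $t$ to the next occurrence of $j$, so that $r_{t,i_t}=0$. Put $\eta_{t,j}=\sigma(r_{t,j}-(q-1)/2)$. Then $|\eta_t|=1$ and $\eta_t-\eta_{t+1}=\sigma(\mathbf 1-qe_{i_t})$. With $p_0=0$, we obtain

$$\ell(w)\ge\sum_{t=1}^N\langle\eta_t,p_t-p_{t-1}\rangle=\sigma N+\langle\eta_{N+1},p_N\rangle\ge\sigma N-1.$$

Next we construct a staircase. We have $\mathcal E_\gamma=\{a\mid Q(a)\le1\}$, where

$$
Q(a)=\min_c\Big\{c^2+\frac{|a-c\mathbf 1|^2}\gamma\Big\}=\frac1\gamma\Big(|a|^2-\frac{\langle\mathbf 1,a\rangle^2}{q+\gamma}\Big). \tag{10}
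$$

For small $\omega>0$, choose

$$\gamma=\frac{\tan(q\omega/2)}{\tan(\omega/2)}-q=\frac{\omega^2}{\sigma^2}\big(1+O(\omega^2)\big).$$

Suppose that the entries of $a$ are the cosines of $q$ phases in arithmetic progression, with step $\omega$ and mean $\varphi$. Put $S=\sin(q\omega)/\sin\omega$. Then

$$|a|^2=\tfrac12(q+S\cos2\varphi),\qquad\frac{\langle\mathbf 1,a\rangle^2}{q+\gamma}=\tfrac12S(1+\cos2\varphi).$$

Thus $Q(a)$ equals $Q_0:=(q-S)/(2\gamma)=1+O(\omega^2)$, independently of $\varphi$.

Start with $\varphi=0$ and with phases increasing in the index. At each call, add $q\omega$ to the phase of the called index. The phases remain an arithmetic progression, their mean increases by $\omega$, and the changed cosine decreases. After at most $\pi/(2\omega)+q$ calls, all cosines are nonpositive, and we stop.

Divide these vectors by $\sqrt{Q_0}$ and clip their entries to $[0,c_*]$, where

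$$c_*=\min\{1,\ Q_0^{-1/2}\cos((q-1)\omega/2)\}=1-O(\omega^2).$$

Clipping does not increase $Q$, as one sees by also clipping $c$ in (10). We have obtained a monotone sequence of coordinate steps in $\mathcal E_\gamma$ from $c_*\mathbf 1$ to $0$.

It remains to go from $\mathbf 1$ to $c_*\mathbf 1$ beforehand. Use full cycles that lower every coordinate by the same amount $\mu\le\gamma/q$. Taking $c$ in (10) to be the level at the end of the cycle gives $Q\le(1-\mu)^2+q\mu^2/\gamma\le1$ throughout. Only $O(1)$ such cycles are needed. The whole staircase therefore has at most $\pi/(2\omega)+O(1)$ steps. Choosing $\omega=\pi/(2(N-N_0))$ for a suitable constant $N_0$, and padding with zero steps, proves (ii).

**Part (iii).** Put $j=\lfloor q/2\rfloor$. Serve indices at most $j$ at the uniform distribution on $\{j+1,\dots,q\}$, and serve the other indices at the uniform distribution on $\{1,\dots,j\}$. The initial segment has length at most $1$, and each of the $h$ half-sweeps makes one jump of length $\sigma'$.

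Conversely, put $v_j=e_1+\dots+e_j-(j/q)\mathbf 1$, so that $|v_j|\le1/\sigma'$. For any $p_j\in W_j$, $1\le j\le q$, summation by parts gives

$$\sum_{j=1}^{q-1}\langle v_j,p_{j+1}-p_j\rangle=\sum_{j=1}^q\Big(\frac1q-p_{j,j}\Big)\ge1.$$

Hence each half-sweep, in either direction, has length at least $\sigma'$. ∎

*Remark 3.* Theorems 3.3, 3.4 and 5.2 give the third answer in the introduction. For equal numbers of projections, the ratio of the optimal primal errors of the sGS and cyclic orders tends to $(q-1)\sigma/\sigma'$. This ratio equals $1$ for $q=2$, is at least $2/\sqrt3$ for $q\ge3$, and tends to $\sqrt3$ as $q\to\infty$.

For $q=3$, the periodic path behind the cyclic constant is Fagnano's orbit in an equilateral triangle. Its analogues in regular simplices were studied by Bédaride and Rao [1].

## 6 Conclusions

For deterministic projection methods with a prescribed order, the minimax primal error is determined by a shortest path, and the minimax dual error against arbitrary comparison points by a staircase in an ellipsoid. For the ABCD cycle, the dual bound of Sun, Toh and Yang can be reduced asymptotically by the factor $64/\pi^2$, and the implied primal bound by the factor $4$. Neither can be reduced further for general convex sets in this model. Among prescribed orders with one affine block, the second linear solve is needed for the optimal primal constant. In the ordinary norm, the cyclic order is asymptotically optimal.

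We have not determined the best adaptive or randomized order in the settings of Section 5, nor whether the dual lower bound remains exact when the last set is required to be the semidefinite cone. All results are worst-case statements, and we make no claim about the practical speed of Algorithms 2 and 3.
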